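\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}

\title{The Equivalent Sample Size of a Gaussian Sketch in High Dimensional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian sketch replaces $n$ records on $p$ features by $m\ll n$ random linear combinations of them. It is often said that such a sketch tells an analyst no more than a new sample would, but the size of that sample is left open. We define it as the smallest number of fresh records from which the sketch can be reproduced in total variation, without knowing the population. For populations with bounded leverage and $m\gtrsim\log p$, we show that this number is $\min\{n,\ \kappa m+p\sqrt m\}$ up to logarithmic factors. Here $\kappa$ is a kurtosis parameter, of order one for independent features and of order $p$ at worst. When $n\lesssim p\sqrt{m/\log p}$, which includes the usual high dimensional regime, the number is exactly $n$. The upper bound is constructive, and it cannot be attained by simply sketching the new sample. Its main ingredient is a dimension-free result of separate interest. From about $R+S$ draws of any random vector with radius $R$ and covariance at most $SI$, a Gibbs sampler produces a normal vector with the same unknown mean and identity covariance, at a cost that is polylogarithmic in the inverse of the total variation error.
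\end{abstract}

\section{Introduction}\label{sec1}
Regression data with many records and many features are expensive to analyze and are often confidential. Consider the linear model
\begin{equation}\label{model}
y=x'\beta+e,
\end{equation}
with $p$ features, and let $X$ and $y$ collect $n$ independent records. \citet{GS21} fit (\ref{model}) under a Gaussian scale mixture prior using only the sketch
\begin{equation}\label{sketch}
\tilde X=\Phi X,\qquad \tilde y=\Phi y,
\end{equation}
where the $m\times n$ matrix $\Phi$ has independent $N(0,1/n)$ entries and is withheld from the analyst. The contraction rate they obtain for $\beta$ is the one usually associated with $m$ records. Following \citet{ZLW07}, they also argue that the sketch is no more revealing than a new sample. Their support for this is a bound of order $m/n$ on the mutual information per entry of $X$, and the same argument appears in recent work on federated regression \citep{HGBG26}.

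This article asks how large the new sample has to be. The contraction rate suggests that $m$ records will do. On the other hand, the sketch is computed from all $n$ records, and an analyst may put it to uses other than estimating $\beta$. A mutual information bound does not decide between these answers. We therefore use the comparison of experiments of \citet{LC64}: a sample is at least as revealing as the sketch if it can be turned into something with nearly the law of the sketch, whatever the population is.

We find that the required size is
\[
\min\{n,\ \kappa m+p\sqrt m\}
\]
up to logarithmic factors, where $\kappa$ bounds the variance of quadratic forms in a standardized record. The term $\kappa m$ is needed to estimate second moments as precisely as the sketch does. The term $p\sqrt m$ has a different source: an imitation built from fewer records must depend so strongly on some of them that they can be picked out of the population. The condition $m\ll n$ is thus not enough to make a sketch comparable to a small sample. One also needs $p\sqrt m\ll n$, again up to logarithms.

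Earlier work has studied two neighboring questions. The first is the differential privacy of Gaussian sketches \citep{BBDS12,Lev25}, which concerns the effect of changing one record. The second is when a cheaper object resembles a Gaussian sketch. \citet{KPW16} show that, for a matrix with $d$ columns, one may first apply a CountSketch with roughly $d^2\sqrt m$ rows. \citet{LW21} study when a product of Gaussian matrices is close to a Gaussian matrix, and \citet{Der23} couples sparse sketches with sub-Gaussian designs. All three analyze linear maps of the data. Our construction is nonlinear, and Section~\ref{sec4} gives a population for which sketching the new sample takes about $\sqrt p$ times as many records. We know of no earlier determination of the sample size needed to reproduce a sketch. The definition is close in spirit to sample amplification \citep{AGSV20}, where the target is a larger sample.

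Our proofs borrow several ideas. Conversions of discrete observations into nearly exact normal ones are used in average-case reductions \citep{MW15,BBH18}. They work coordinate by coordinate, whereas we must allow arbitrary and unknown dependence. We use Poisson auxiliary variables, as in the exact minibatch sampler of \citet{ZD19}, and prove a dimension-free convergence rate through transport inequalities. We then apply a polynomial approximation of the matrix square root \citep{CS14}, adjusted for noise in the multiplications. The lower bound of order $p\sqrt m$ adapts the tracing arguments of \citet{BUV14} and \citet{DSSUV15}.

Section~\ref{sec2} defines the equivalent sample size and describes the construction. Section~\ref{sec3} states the results, Section~\ref{sec4} illustrates them, and Section~\ref{sec5} concludes. Proofs are in the Appendix.

\section{Reproducing the Sketch From a New Sample}\label{sec2}
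Write $z=(x',y)'\in\mathbb R^d$ for a record, so that $d=p+1$. Let $P$ be its law and $\Sigma_P=E(zz')$. The sketch (\ref{sketch}) is $\Phi Z$, where $Z$ has $n$ independent rows with law $P$. Denote by $\cN_m(\Sigma)$ the law of an $m\times d$ matrix with independent $N(0,\Sigma)$ rows. Given $Z$, the sketch has law $\cN_m(\hat\Sigma)$ with $\hat\Sigma=Z'Z/n$. Its unconditional law is the mixture
\[
Q_{m,n}(P)=E\,\cN_m(\hat\Sigma).
\]
For a class $\cP$ of populations and a tolerance $\eps$, the \emph{equivalent sample size} is
\begin{equation}\label{Nstar}
N^*=\min\Big\{N:\ \sup_{P\in\cP}\TV\big(KP^{N},Q_{m,n}(P)\big)\le\eps\ \text{ for some Markov kernel }K\Big\}.
\end{equation}
Here $\TV$ is total variation distance, and $KP^N$ is the law of the output of $K$ on $N$ independent records. The kernel may depend on $m,n,\eps$ and $\cP$, but not on $P$. Any analysis of the sketch, including posterior computation under any prior, can be run on the output of $K$, and its risk under a loss in $[0,1]$ changes by at most $\eps$. Clearly $N^*\le n$.

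Our kernel has two layers. The first takes independent draws of a random vector $u$ with unknown mean $\theta$ and returns a vector with law very nearly $N(\theta,I)$. Fix a twice continuously differentiable function $\psi$ with
\[
\psi(t)=t\ \text{ for }|t|\le\tfrac14,\qquad |\psi|\le\tfrac12,\qquad 0\le\psi'\le1,\qquad|\psi''|\le4 .
\]
For example, let $\psi'(t)=\cos^2\{\pi(|t|-\frac14)\}$ for $\frac14\le|t|\le\frac34$ and $\psi'(t)=0$ for $|t|>\frac34$. For integers $\lambda$ and $J$, put $h_\xi(v)=1+\psi(v'\xi/\lambda)$. \emph{Procedure I} is as follows.
\begin{description}
\item[Step 1:] Let $\bar u$ be the average of $\lambda$ draws of $u$. Write $v=u-\bar u$ for all later draws. Generate $\xi\sim N(0,I)$.
\item[Step 2:] Take a Poisson$(3\lambda/2)$ number of new draws $v$, and keep each with probability $2h_\xi(v)/3$.
\item[Step 3:] Generate a new $\xi$ from the density proportional to $\exp(-\|\xi\|_2^2/2)\prod_v h_\xi(v)$, where the product runs over the draws just kept.
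\item[Step 4:] After $J$ rounds of Steps 2 and 3, return $\bar u+\xi$. If these rounds request more than $3\lambda J$ draws in total, stop and return $0$.
\end{description}
No step requires the law of $u$. Nevertheless, Steps 2 and 3 form a Gibbs sampler whose stationary density for $\xi$ is proportional to $\exp\{-\|\xi\|_2^2/2+\lambda E\psi(v'\xi/\lambda)\}$. If $\psi$ were the identity, this would be exactly $N(\theta-\bar u,I)$.

The second layer uses Procedure I to multiply by the unknown second moment matrix. Each multiplication adds normal noise, and we make that noise part of the desired covariance. For an integer $D$, set $\tau^2=1/(4D)$ and define $\alpha_0,\alpha_1,\dots$ by the power series
\begin{equation}\label{series}
r(t)=\Big(1+\frac t4-\tau^2\sum_{k=0}^{D-1}t^{2k}\Big)^{1/2}=\sum_{k\ge0}\alpha_kt^k .
\end{equation}
With a truncation level $\rho$, \emph{Procedure II} is as follows.
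\begin{description}
\item[Step 1:] Compute the second moment matrix $\Sigma_0$ of a pilot sample, and return $0$ if it is singular. Write $a=\Sigma_0^{-1/2}z$ for all later records.
\item[Step 2:] Generate $G\sim\cN_m(I)$ and set $B_D=\alpha_DG$.
\item[Step 3:] For $k=D-1,\dots,0$, take $B=B_{k+1}$ and apply Procedure I, with new records, to
\begin{equation}\label{udef}
u=\frac4\tau\big(Baa'\,1\{\|Ba\|_2\le\rho\}-B\big)\in\mathbb R^{m\times d}.
\end{equation}
Call the result $Y_k$, and set $B_k=\alpha_kG+\tau Y_k$.
\item[Step 4:] Return $B_0\Sigma_0^{1/2}$.
\end{description}
The target of Procedure II is $\cN_m(\Sigma_P)$. To obtain the mixture $Q_{m,n}(P)$, we run it on draws with replacement from a data set of size $n$, whose records are collected only when first requested. The tuning constants are specified in the Appendix.

\section{Equivalent Sample Size of the Sketch}\label{sec3}
This section gives upper and lower bounds on (\ref{Nstar}). All of them hold in finite samples.

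\subsection{Notations}
We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\langle A,B\rangle=\tr(A'B)$. The extreme eigenvalues of a symmetric matrix are $e_{\min}$ and $e_{\max}$, and $\preceq$ is the positive semidefinite order. Kullback--Leibler divergence and quadratic Wasserstein distance are denoted by $\KL$ and $W_2$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

\subsection{Assumptions and Main Results}
Let $\cP(L,\kappa)$ be the class of laws on $\mathbb R^d$, $d\ge2$, for which $\Sigma_P$ is nonsingular and the standardized record $w=\Sigma_P^{-1/2}z$ satisfies the following conditions.
\begin{description}
\item[(A)] $\|w\|_2^2\le Ld$ almost surely.
\item[(B)] $\Var(w'Aw)\le\kappa\|A\|_F^2$ for every $d\times d$ matrix $A$.
\end{description}
Assumption (A) says that no record has more than $L$ times the average leverage. It implies (B) with $\kappa=Ld$, because $E(w'Aw)^2\le Ld\,E\|Aw\|_2^2=Ld\|A\|_F^2$. Assumption (B) therefore serves to grade the populations that satisfy (A). Independent centered coordinates with bounded kurtosis have $\kappa=O(1)$. The indicators of $d$ equally likely categories have $L=1$ and $\kappa=d$. Both assumptions are invariant under invertible linear maps of the record, so they place no restriction on $\Sigma_P$.

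\begin{theorem}\label{main}
There are positive absolute constants $\kappa_0,c_0,C_0$ with the following property. Suppose that $L\ge2$, $\kappa_0\le\kappa\le Ld$, $C_0\log d\le m\le n$ and $0<\eps\le1/4$. Let $N^*$ be the equivalent sample size for the class $\cP(L,\kappa)$.
\begin{enumerate}
\item[(a)] If $n\le c_0\,d\sqrt{m/\log d}$, then $N^*=n$.
\item[(b)] For every $n\ge m$, with positive constants $c_L,C_L$ depending only on $L$,
\[
c_L\min\Big\{n,\ \kappa m+d\sqrt{\frac m{\log d}}\Big\}\ \le\ N^*\ \le\ \min\Big\{n,\ C_L\big(\kappa m+d\sqrt m\big)\log^4\frac{md}\eps\Big\}.
\]
\end{enumerate}
\end{theorem}

The theory of \citet{GS21} requires $m/\log p\to\infty$. If also $n=O(p)$, then part (a) applies for large $p$. In that regime even $n-1$ fresh records are too few, however small $m/n$ is. For much larger $n$, part (b) shows that the sketch is indeed no more revealing than a sample whose size is bounded independently of $n$. Up to logarithms, this size ranges from $m+p\sqrt m$ for bounded $\kappa$ to $mp$ under (A) alone. In the latter case each entry of the sketch is worth one record.

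The upper bound comes from the following guarantee for Procedure II.

\begin{theorem}\label{forge}
Let $L\ge1$, $\kappa>0$, $m\ge1$ and $0<\eps\le1/4$. Procedure II can be tuned, knowing only $(d,m,L,\kappa,\eps)$, so that it uses at most
\[
C\big(\kappa m+Ld\sqrt m\big)\log^4(mLd/\eps)
\]
records and its output is within $\eps$ of $\cN_m(\Sigma_P)$ in total variation for every $P\in\cP(L,\kappa)$.
\end{theorem}

Theorem~\ref{forge} rests in turn on the next result about Procedure I, in which the dimension does not appear.

\begin{theorem}\label{gauss}
Let $R\ge2$, $S>0$ and $0<\delta\le1/2$. Procedure I can be tuned, knowing only $(R,S,\delta)$, so that it uses at most
\[
C\{S+R\log(R/\delta)\}\log(R/\delta)
\]
draws and has the following property. For every random vector $u$ with mean $\theta$ such that $\|u-\theta\|_2\le R$ almost surely and $\mathrm{Cov}(u)\preceq SI$, the output is within $\delta$ of $N(\theta,I)$ in total variation.
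\end{theorem}

For $S\le R^2/4$, both $S$ and $R$ are needed even in one dimension, because a draw from $N(\theta,1)$ separates means that differ by a large constant. Separating such means takes order $S$ draws when $u=\pm\sqrt S$. It takes order $R$ draws when $u$ equals $R$ with probability $O(1/R)$ and is zero otherwise.

\section{Illustrations}\label{sec4}

\subsection{The regression model}
Suppose that the features satisfy (A) and (B) and that the error in (\ref{model}) is normal and independent of them. Condition the error to lie within $C\sqrt{\log(n/\eps)}$ standard deviations of zero. This changes $P$ by at most $\eps/n$ in total variation. Checking (A) and (B) on $(x',e)'$ shows that $L$ and $\kappa$ grow by $O(1)$ when $\log(n/\eps)=O(p)$. The upper bound of Theorem~\ref{main} then holds for (\ref{model}) with tolerance $3\eps$, uniformly in $\beta$ and the error variance.

The lower bounds use populations with entries in $\{-1,0,1\}$ and $I/2\preceq\Sigma_P\preceq2I$. They can be placed on the features alone, with a response that is pure noise. The lower bounds thus hold within (\ref{model}), for bounded and well conditioned features.

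These bounds reflect ignorance of the shape of the population. If the records are known to be centered normal, then $m$ of them suffice. Indeed, $\Phi Z$ then has the same law as $(\Phi\Phi')^{1/2}Z_m$, where $Z_m$ holds $m$ records. The simulation designs of \citet{GS21} are of this kind. The gain they report over subsampling therefore reflects the different estimators being compared, since in those designs the sketch holds no more information than the subsample.

\subsection{A fixed data set}
Theorem~\ref{forge} also describes what a sketch reveals about a particular matrix $Z$ of rank $d$. Let $P$ be the empirical law of its rows, and let $H$ be its hat matrix. Then $\cN_m(\Sigma_P)$ is the exact law of $\Phi Z$, and (A) holds with $Ld=n\max_iH_{ii}$. Hence everything the sketch reveals about $Z$ is revealed, up to $\eps$, by a uniform resample of the size given in the theorem.

For an arbitrary such $Z$, draw row $i$ with probability $H_{ii}/d$ and multiply it by $\{d/(nH_{ii})\}^{1/2}$. The resulting law has the same second moments, with $L=1$ and $\kappa\le d$. Thus $Cmd\log^4(md/\eps)$ rows sampled by leverage always suffice.

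\subsection{Sketching the new sample is not enough}
The obvious way to imitate $\cN_m(\Sigma_P)$ is to sketch the $N$ new records, which gives the law $Q_{m,N}(P)$. This can fail far beyond the sample size in Theorem~\ref{forge}.

\begin{proposition}\label{naive}
Let $P$ be uniform on the $d$ coordinate vectors. If $d\to\infty$, $N/(d\log d)\to\infty$ and $N=o(md^{3/2})$, then $\TV(Q_{m,N}(P),\cN_m(\Sigma_P))\to1$.
\end{proposition}

For this population, Procedure II succeeds with about $md$ records.

\section{Conclusion}\label{sec5}
The statement that a Gaussian sketch is no more revealing than a new sample is correct when that sample has about $\min\{n,\kappa m+p\sqrt m\}$ records. Up to logarithms, no smaller size works throughout the class $\cP(L,\kappa)$. When $p$ is at least of order $n$ and $m\gg\log p$, the statement holds only for a sample as large as the original.

Our bounds in Theorem~\ref{main}(b) differ by logarithmic factors, and we have not determined the correct ones. We have counted records and have not studied running time. It would also be useful to know the equivalent sample size when only the posterior distribution of $\beta$ is released.

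\section*{Appendix}
We use five standard facts.
\begin{description}
\item[(F1)] \citep{Tro12} Let $Y$ be a sum of independent $q\times q$ matrices lying between $0$ and $bI$, and suppose $\mu_-I\preceq EY\preceq\mu_+I$. For $t>0$,
\[
P\{e_{\min}(Y)\le(1-t)\mu_-\}\le qe^{-t^2\mu_-/2b},\qquad
P\{e_{\max}(Y)\ge(1+t)\mu_+\}\le qe^{-\min(t,t^2)\mu_+/3b}.
\]
\item[(F2)] \citep{Tro12} If a $q_1\times q_2$ matrix $\cM$ has centered, jointly normal entries and $\sigma^2=\max\{\|E\cM\cM'\|_2,\|E\cM'\cM\|_2\}$, then $P(\|\cM\|_2\ge t)\le(q_1+q_2)e^{-t^2/2\sigma^2}$.
\item[(F3)] \citep{Pin94} The average of $k$ independent centered vectors of norm at most $R$ has norm exceeding $t$ with probability at most $2e^{-kt^2/2R^2}$.
\item[(F4)] \citep{BE85,OV00} If a density $\pi$ satisfies $-\nabla^2\log\pi\succeq I/2$, then for every law $\nu$,
\[
\KL(\nu\|\pi)\le E_\nu\|\nabla\log(d\nu/d\pi)\|_2^2,\qquad W_2^2(\nu,\pi)\le4\,\KL(\nu\|\pi),
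\]
where the first inequality is for smooth $d\nu/d\pi$.
\item[(F5)] (Bernstein and Hanson--Wright inequalities; \citealp{Ver18}) Let $Y_i$ be independent and centered, with sub-exponential norms at most $\sigma$. Let $b$ be uniform on $\{-1,1\}^d$, and let $W$ be a fixed matrix with zero diagonal. For fixed weights $f_i$, each of the following holds with probability at least $1-2e^{-t}$:
\[
\Big|\sum_if_iY_i\Big|\le C\sigma(\|f\|_2\sqrt t+\|f\|_\infty t),\qquad |b'Wb|\le C(\|W\|_F\sqrt t+\|W\|_2t).
\]
\end{description}

\begin{lemma}\label{emp}
Let $P\in\cP(L,\kappa)$, $\ell=Ld$ and $0<\delta\le1/2$. Let $P_k$ be the empirical law of $k\ge C\ell\log(d/\delta)$ draws from $P$. With probability at least $1-\delta$,
\[
\tfrac89\Sigma_P\preceq\Sigma_{P_k}\preceq\tfrac87\Sigma_P\qquad\text{and}\qquad P_k\in\cP\Big(2L,\ C\kappa+\frac{C\ell^2\log(d/\delta)}k\Big).
\]
\end{lemma}
\begin{proof}
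By invariance we may take $\Sigma_P=I$. The first claim is (F1) for the matrices $z_iz_i'/k$. Next, $\Var_{P_k}(z'Az)\le k^{-1}\sum_i\langle A,z_iz_i'-I\rangle^2$. Regarded as vectors in $\mathbb R^{d^2}$, the matrices $z_iz_i'-I$ have squared norm at most $2\ell^2$ and second moment matrix at most $\kappa I$. Apply (F1) to their outer products, with $t=1$ and $\mu_+=\kappa+C\ell^2\log(d/\delta)/k$. This bounds the variance by $2\mu_+\|A\|_F^2$ for all $A$. Standardizing by $\Sigma_{P_k}$ multiplies the bounds in (A) and (B) by at most $9/8$ and $(9/8)^2$.
\end{proof}

\begin{lemma}\label{cov}
Let $a\in\mathbb R^d$ satisfy $\|a\|_2^2\le2\ell$, $E(aa')\preceq2I$ and $\Var(a'Aa)\le2\kappa\|A\|_F^2$ for all $A$. Let $B\sim\cN_m(\Gamma)$ be independent of $a$, with $\Gamma\preceq17I$, and let $0<\delta\le1/2$. With probability at least $1-\delta$ over $B$,
\[
\sup_{\|Y\|_F=1}\Var\big(\langle Y,Baa'\rangle\mid B\big)\le C(\kappa m+\ell)\log(md/\delta).
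\]
\end{lemma}
\begin{proof}
Let $\mathcal T$ be the covariance operator of $aa'$, so that $\|\mathcal T\|_2\le2\kappa$. Since $\langle Y,Baa'\rangle=\langle Y'B,aa'\rangle$, the supremum equals $\|\cM\|_2^2$, where $\cM Y=\mathcal T^{1/2}(Y'B)$. The map $\cM$ is a $d^2\times md$ matrix whose entries are linear in $B$. We have
\[
E\|\cM Y\|_F^2\le E\{(Ya)'Ba\}^2=E\big(\|Ya\|_2^2\,a'\Gamma a\big)\le68\,\ell\,\|Y\|_F^2 .
\]
The adjoint is $\cM'A=B(\mathcal T^{1/2}A)'$, so $E\|\cM'A\|_F^2\le17m\|\mathcal T^{1/2}A\|_F^2\le34\kappa m\|A\|_F^2$. The lemma follows from (F2).
\end{proof}

\subsection*{Proof of Theorem~\ref{gauss}}
Since $\mathrm{Cov}(u)\preceq R^2I$, we may assume $S\le R^2$. For a large constant $C_1$, set
\[
\lambda=\lceil C_1\{S+R\log(R/\delta)\}\rceil,\qquad J=\lceil\log_2(\lambda/\delta^2)\rceil .
\]
Then $J\le C\log(R/\delta)$, and the total $\lambda+3\lambda J$ is within the stated budget. The rounds request a Poisson$(3\lambda J/2)$ number of draws, so the cap in Step 4 is exceeded with probability at most $e^{-\lambda/2}\le\delta/4$. We ignore the cap from now on.

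Put $\mu=\theta-\bar u$ and $\mathcal G=\{\|\mu\|_2^2\le\lambda/32\}$. By (F3), $P(\mathcal G^c)\le2e^{-\lambda^2/64R^2}\le\delta/4$. Condition on a value of $\bar u$ in $\mathcal G$. Then $Ev=\mu$ and $E(vv')=\mathrm{Cov}(u)+\mu\mu'\preceq(\lambda/16)I$. By the Cauchy--Schwarz inequality, for every bounded real function $\phi$,
\begin{equation}\label{cs}
\|E\{v\,\phi(v)\}\|_2^2\le\frac\lambda{16}\,E\phi(v)^2 .
\end{equation}

\emph{The stationary law.} Let $U(\xi)=\lambda E\psi(v'\xi/\lambda)$, and let $\pi$ be the density proportional to $\exp\{-\|\xi\|_2^2/2+U(\xi)\}$. Given $\xi$, the draws kept in Step 2 form a Poisson process with intensity $\lambda h_\xi\,dP_v$, where $P_v$ is the law of $v$. Call the law of this process $\Pi_\xi$. Its density with respect to $\Pi_0$ is $e^{-U(\xi)}\prod_vh_\xi(v)$. If $\xi\sim\pi$, the joint density of $\xi$ and the kept draws is therefore proportional to $\exp(-\|\xi\|_2^2/2)\prod_vh_\xi(v)$. Hence Step 3 samples the conditional law of $\xi$, and each round preserves $\pi$. Moreover,
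\[
\nabla^2U(\xi)=\lambda^{-1}E\{\psi''(v'\xi/\lambda)\,vv'\}\preceq I/4,
\]
so (F4) applies to $\pi$.

\emph{Convergence.} The formula for the divergence between Poisson processes, the inequality $\log t\le t-1$ and the bound $h_\zeta\ge1/2$ give
\[
\KL(\Pi_\xi\|\Pi_\zeta)=\lambda E\Big(h_\xi\log\frac{h_\xi}{h_\zeta}-h_\xi+h_\zeta\Big)\le2\lambda E(h_\xi-h_\zeta)^2\le\frac2\lambda E\{v'(\xi-\zeta)\}^2\le\frac18\|\xi-\zeta\|_2^2 .
\]
Let $\nu_j$ be the law of $\xi$ after $j$ rounds, and couple $\xi\sim\nu_j$ and $\zeta\sim\pi$ optimally for $W_2$. By data processing in Step 3, joint convexity of $\KL$ and (F4),
\[
\KL(\nu_{j+1}\|\pi)\le\KL(E\Pi_\xi\|E\Pi_\zeta)\le E\,\KL(\Pi_\xi\|\Pi_\zeta)\le\tfrac18W_2^2(\nu_j,\pi)\le\tfrac12\KL(\nu_j\|\pi).
\]
Also $\KL(\nu_0\|\pi)\le\sup_\xi\|\nabla U(\xi)\|_2^2\le\lambda/16$, by (F4) and (\ref{cs}). Pinsker's inequality now gives $\TV(\nu_J,\pi)\le\delta/4$.

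\emph{Closeness to the normal law.} The gradient of the log density ratio of $N(\mu,I)$ to $\pi$ is $\mu-\nabla U(\xi)=E[v\{1-\psi'(v'\xi/\lambda)\}]$. Let $g\sim N(0,I)$ be independent of everything else. By (F4) and (\ref{cs}),
\begin{equation}\label{bias}
\KL\big(N(\mu,I)\|\pi\big)\le\frac\lambda{16}\,P\big\{|v'(\mu+g)|>\lambda/4\ \big|\ \bar u\big\}.
\end{equation}
We now average over $\bar u$. Write $v'(\mu+g)=(u-\theta)'\mu+\|\mu\|_2^2+v'g$. On $\mathcal G$, the event in (\ref{bias}) forces the first or the third term to exceed $\lambda/10$ in absolute value.

Given $u$, the first term is an average of $\lambda$ independent centered variables, bounded by $R^2$ and with variance at most $SR^2\le\lambda R^2$. Bernstein's inequality bounds its tail probability by $2e^{-c\lambda^2/R^2}$. Given $u$ and $\bar u$, the third term is normal, with variance at most $2R^2+\lambda$ on $\mathcal G$. Its tail probability is at most $2e^{-c\lambda^2/(R^2+\lambda)}$. Since $\lambda\ge R\ge2$, we obtain
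\[
E\big[1_{\mathcal G}\,\KL\big(N(\mu,I)\|\pi\big)\big]\le\lambda e^{-c\lambda/R}\le\delta^2/8
\]
when $C_1$ is large. Thus $E[1_{\mathcal G}\TV(N(\mu,I),\pi)]\le\delta/4$. Adding $\bar u$ turns $N(\mu,I)$ into $N(\theta,I)$ for every value of $\bar u$, and the four errors sum to at most $\delta$. \qed

\subsection*{Proof of Theorem~\ref{forge}}
Write $\ell=Ld$ and $\Lambda=\log(m\ell/\eps)$. Take
\[
D=\lceil C_2\Lambda\rceil,\qquad\delta=\eps/(10D),\qquad\rho^2=C_3\,\ell m\Lambda,
\]
where $C_2$ and then $C_3$ are chosen large. Use $\lceil C\ell\Lambda\rceil$ records for the pilot. By Lemma~\ref{emp}, with probability at least $1-\eps/4$ the matrix $\Omega=E(aa'\mid\Sigma_0)=\Sigma_0^{-1/2}\Sigma_P\Sigma_0^{-1/2}$ has its eigenvalues in $[7/8,9/8]$. Condition on such a pilot. Then $a$ satisfies the hypotheses of Lemma~\ref{cov}, and $F=4(\Omega-I)$ has $\|F\|_2\le1/2$. It suffices to show that $B_0$ is within $3\eps/4$ of $\cN_m(\Omega)$.

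\emph{An ideal recursion.} Replace each $Y_k$ by $B_{k+1}F/\tau+G_k$, where the $G_k\sim\cN_m(I)$ are independent of one another and of $G$. This gives
\begin{equation}\label{ideal}
B_k=G\sum_{j=k}^D\alpha_jF^{j-k}+\tau\sum_{j=k}^{D-1}G_jF^{j-k}.
\end{equation}
On the closed unit disc, the expression under the root in (\ref{series}) is within $1/2$ of $1$. So $r$ is analytic there with $|r|\le2$, and its coefficients are real with $|\alpha_j|\le2$. It follows that the matrix $B_k$ in (\ref{ideal}) has law $\cN_m(\Gamma_k)$ with $\Gamma_k\preceq17I$. Writing $r_D(t)=\sum_{j\le D}\alpha_jt^j$, we have from (\ref{series})
\[
\Gamma_0=r_D(F)^2+\tau^2\sum_{j=0}^{D-1}F^{2j}=\Omega+r_D(F)^2-r(F)^2 .
\]
Hence $\|\Gamma_0-\Omega\|_2\le12\cdot2^{-D}$ and $\KL(\cN_m(\Gamma_0)\|\cN_m(\Omega))\le Cmd\,4^{-D}$. For large $C_2$, the ideal $B_0$ is within $\eps/4$ of $\cN_m(\Omega)$.

\emph{One multiplication.} For a fixed $m\times d$ matrix $B$, let
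\[
\gamma(B)^2=E\big(\|Baa'\|_F^2\,1\{\|Ba\|_2>\rho\}\big).
\]
Call $B$ \emph{good} if it satisfies the bound in Lemma~\ref{cov} and $\gamma(B)\le\tau\delta/4$. For an ideal $B_k$ and a fixed $a$, the variable $\|B_ka\|_2^2$ is $a'\Gamma_ka\le34\ell$ times a $\chi^2_m$ variable. Therefore
\[
E\gamma(B_k)^2\le68\ell^2\,E\big(\chi_m^2\,1\{\chi^2_m>C_3m\Lambda/34\}\big)\le\ell^2e^{-cC_3\Lambda}.
\]
By Markov's inequality and Lemma~\ref{cov}, each ideal $B_k$ is good with probability at least $1-2\delta$ once $C_3$ is large.

Fix a good $B$ and consider $u$ in (\ref{udef}). Without truncation its mean would be $BF/\tau$. Truncation changes the mean by at most $4\gamma(B)/\tau\le\delta$ in Frobenius norm. It changes the standard deviation of any unit linear functional by at most the same amount. In addition, $\|u-Eu\|_F\le8\rho\sqrt{2\ell}/\tau$. Since $\tau^{-2}=4D$, Theorem~\ref{gauss} applies with
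\[
S=C(\kappa m+\ell)\Lambda^2,\qquad R=C\ell\sqrt m\,\Lambda .
\]
So $C(\kappa m+\ell\sqrt m)\Lambda^3$ records yield an output within $2\delta$ of the law of $BF/\tau+G_k$.

\emph{Coupling.} Start the actual and ideal recursions from the same $G$. Each multiplication uses new records. Hence, as long as the two recursions agree and the current matrix is good, the next step can be coupled to agree with probability at least $1-2\delta$. They agree at the end with probability at least $1-4D\delta\ge1-\eps/2$. The $D$ multiplications and the pilot use at most $C(\kappa m+\ell\sqrt m)\Lambda^4$ records. \qed

\subsection*{Proof of Theorem~\ref{main}}
\noindent\underline{\textbf{Upper bound.}}
Keep $\ell$ and $\Lambda$ as above. Since $N^*\le n$, we may assume $n\ge C\ell\sqrt m\,\Lambda$. By Lemma~\ref{emp}, with probability at least $1-\eps/2$ the empirical law $P_n$ of the rows of $Z$ lies in $\cP(2L,\kappa')$, where $\kappa'=C(\kappa+\ell/\sqrt m)$. Tune Procedure II for this class and tolerance $\eps/2$, and run it on independent draws from $P_n$. It needs $N\le C(\kappa m+\ell\sqrt m)\Lambda^4$ draws. Given $Z$ in the event just described, its output is within $\eps/2$ of $\cN_m(\hat\Sigma)$. Unconditionally, it is within $\eps$ of $Q_{m,n}(P)$.

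The $N$ draws can be generated from $N$ fresh records: choose $N$ independent uniform indices in $\{1,\dots,n\}$ and assign one fresh record to each distinct index. This defines the required kernel.

\medskip\noindent\underline{\textbf{Lower bound of order $\min\{n,\kappa m\}$.}}
Take $\kappa_0\ge4$, and put $q=\min\{d,\lfloor\kappa\rfloor\}\ge\kappa/(2L)$ and $\nu=\min\{n,mq\}$. For $\vartheta\in[1/2,3/4]$, let $P_\vartheta$ be the law of a uniform sign vector whose first $q$ coordinates are all multiplied by one independent Bernoulli$(\vartheta)$ variable. Then $\|w\|_2^2\le2d$. For symmetric $A$, the diagonal and off-diagonal parts of $w'Aw$ are uncorrelated, and
\[
\Var(w'Aw)\le\Big(\sum_{j\le q}A_{jj}\Big)^2+4\sum_{j\ne k}A_{jk}^2\le\kappa\|A\|_F^2 .
\]
Symmetrizing $A$ does not increase its norm, so $P_\vartheta\in\cP(L,\kappa)$.

Let $T$ be the mean square of the entries in the first $q$ columns of the sketch. Given $Z$, its mean is the average of the $n$ Bernoulli variables. Its conditional variance is $2\|\hat\Sigma_q\|_F^2/(mq^2)$, where $\hat\Sigma_q$ is the leading $q\times q$ block of $\hat\Sigma$. Since $E\|\hat\Sigma_q\|_F^2\le q+q^2/n$, we get $ET=\vartheta$ and $\Var(T)\le5/\nu$.

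Take $\Delta=(320/\nu)^{1/2}$, which is at most $1/4$ when $C_0$ is large. By Chebyshev's inequality, the laws of the sketch under $\vartheta=1/2$ and $\vartheta=1/2+\Delta$ are at distance at least $7/8$. A kernel as in (\ref{Nstar}) then forces
\[
3/8\le\TV(P_{1/2}^N,P_{1/2+\Delta}^N)\le(2N\Delta^2)^{1/2},
\]
by data processing and Pinsker's inequality. Hence $N^*\ge c\nu$.

If $m>d^2/\log d$, then $d\sqrt{m/\log d}<m$. In that case part (a) is vacuous for $c_0\le1$, and the bound just proved completes part (b). From now on assume
\begin{equation}\label{range}
C_0\log d\le m\le d^2/\log d .
\end{equation}
We choose $c_0$ small and then $C_0$ large. By (\ref{range}), the latter also makes $d$ as large as needed. It remains to prove that $N^*=n$ when $n\le c_0d\sqrt{m/\log d}$ (Case 1), and that $N^*\ge c\,d\sqrt{m/\log d}$ otherwise (Case 2).

\medskip\noindent\underline{\textbf{A random population.}}
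Let $M=d^5$ in Case 1 and $M=\lceil d^2\log d\rceil$ in Case 2. Draw $b_1,\dots,b_M$ independently and uniformly from $\{-1,1\}^d$, and let $P_b$ be the uniform law on this list. Records are drawn from $P_b$ by drawing their indices. Call an event \emph{likely} if its probability is at least $0.99$.

The uniform law on the cube lies in $\cP(1,2)$. By Lemma~\ref{emp}, it is likely that $\frac89I\preceq\Sigma_{P_b}\preceq\frac87I$ and $P_b\in\cP(2,\kappa_0)$, for an absolute constant $\kappa_0$. Suppose that a kernel satisfies (\ref{Nstar}) with $N$ records. Then the joint law of $(b,G)$ changes by at most $0.26$ in total variation when the true sketch $G$ is replaced by the output of the kernel. In each case, for $N$ too small, we give an event $\cE$ that has probability at least $0.8$ for the true sketch and at most $0.01$ for the output of any kernel. This is a contradiction.

Put $V_i=b_ib_i'-I$, which has zero diagonal and $\|V_i\|_F^2=\omega$, where $\omega=d(d-1)$. For an $m\times d$ matrix $G$ with rows $g_l$, let $W$ be $G'G/m$ with its diagonal set to zero. Define the scores
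\[
s_i=\langle W,V_i\rangle=b_i'Wb_i=\frac1m\sum_{l=1}^m\big\{(g_l'b_i)^2-\|g_l\|_2^2\big\}.
\]
When $G$ is the output of a kernel, call an index \emph{unseen} if it is not among the $N$ indices drawn. Given the drawn indices, their vectors and $G$, the unseen $b_i$ are still independent and uniform. Their scores are then independent, with mean $0$ and variance $2\|W\|_F^2$.

Now let $G$ be the true sketch. Let $f_i$ be the fraction of the $n$ records that have index $i$, so that $\hat\Sigma=I+\sum_if_iV_i$. We have $E\|f\|_2^2\le1/n+1/M\le2/m$, and hence $E\|\hat\Sigma-I\|_F^2\le2\omega/m$. Each off-diagonal entry of $G'G/m$ has conditional variance at most $2/m$. Thus $E\|W\|_F^2\le4\omega/m$, and each of the following is likely:
\begin{equation}\label{norms}
\|f\|_2^2\le100\Big(\frac1n+\frac1M\Big),\qquad\|W\|_F^2\le\frac{400\,\omega}m .
\end{equation}
It is also likely that $\|f\|_\infty\le(m\log d)^{-1/2}$. In Case 1 we have $n\le d^2$, so the $n$ indices are distinct with probability at least $1-1/d$, and then $\|f\|_\infty=1/n\le1/m$. In Case 2 the binomial Chernoff bound gives $\|f\|_\infty\le C\{1/M+(\log d)/n\}$, which is small enough for large $d$.

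The conditional mean of $s_i$ given $b$ and $f$ is
\[
\bar s_i=b_i'\hat\Sigma b_i-d=\omega f_i+\sum_{j\ne i}f_j\{(b_i'b_j)^2-d\}.
\]
Given $b_i$ and $f$, the terms in braces are independent and centered, with sub-exponential norms at most $Cd$. Given $b$ and $f$, the $m$ terms that define $s_i$ are independent, with sub-exponential norms at most $C(b_i'\hat\Sigma b_i+\tr\hat\Sigma)=C(\bar s_i+2d)$. Apply (F5) to both sums with $t=7\log d$, and take a union bound over $i$. On the events above, outside a set of probability at most $4/d^2$,
\[
|\bar s_i-\omega f_i|\le Cd\sqrt{\frac{\log d}m},\qquad|s_i-\bar s_i|\le C(|\bar s_i|+2d)\sqrt{\frac{\log d}m}
\]
for all $i$. When $C_0$ is large, these combine to give
\begin{equation}\label{scores}
|s_i-\omega f_i|\le\frac{\omega f_i}4+Cd\sqrt{\frac{\log d}m},\qquad i=1,\dots,M .
\end{equation}

\medskip\noindent\underline{\textbf{Case 1.}}
When the $n$ indices are distinct, $Z$ has independent sign entries. It is likely that $\|\Phi\|_2\le3$. Given such a $\Phi$, every bilinear form of $\Phi Z$ in two unit vectors is sub-Gaussian with variance proxy at most $9$. A union bound over $1/4$-nets of the two unit spheres shows that $\|G\|_2\le C(\sqrt m+\sqrt d)$ is likely. This implies
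\begin{equation}\label{op}
\|W\|_2\le C(1+d/m).
\end{equation}
Let $\cE$ be the event that $W$ satisfies the bounds in (\ref{norms}) and (\ref{op}) and that at least $n$ indices have $s_i\ge\omega/(2n)$. For the true sketch and small $c_0$, (\ref{scores}) shows that all $n$ sampled indices reach this level. Adding the exceptional probabilities gives $P(\cE)\ge0.8$.

Now let $G$ be the output of a kernel with $N\le n-1$, and suppose that $W$ satisfies the two norm bounds. By (F5) and (\ref{range}), with conditional probability at least $0.99$ every unseen index has
\[
|s_i|\le C\big(\|W\|_F\sqrt{\log d}+\|W\|_2\log d\big)\le Cd\sqrt{\frac{\log d}m}<\frac\omega{2n},
\]
provided that $c_0$ is small. At most $n-1$ indices then reach the level, so $P(\cE)\le0.01$. This proves part (a).

\medskip\noindent\underline{\textbf{Case 2.}}
Suppose that $N\le c_1d\sqrt{m/\log d}$. Let $\cE$ be the event that
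\begin{equation}\label{event}
\|W\|_F^2\le\frac{400\,\omega}m,\qquad\max_{|\mathcal I|\le N}\sum_{i\in\mathcal I}s_i\le\frac\omega4,\qquad\sum_{i=1}^Ms_i\ge\frac\omega2 .
\end{equation}
For the output of a kernel, $\cE$ requires the unseen scores to sum to at least $\omega/4$. Under the first condition, this sum has conditional variance at most $800M\omega/m\le C\omega^2/C_0$. Chebyshev's inequality gives $P(\cE)\le0.01$.

For the true sketch, the first condition in (\ref{event}) is part of (\ref{norms}). By (\ref{scores}), any $N$ or fewer scores sum to at most
\[
\tfrac54\,\omega\sqrt N\,\|f\|_2+CNd\sqrt{(\log d)/m}.
\]
Since $N/n\le c_1/c_0$ and $N/M\le c_1$, this is at most $\omega/4$ for a small absolute constant $c_1$, by (\ref{norms}).

For the third condition, put $V=\sum_iV_i$, so that $\sum_is_i=m^{-1}\sum_lg_l'Vg_l$. We have $\Sigma_{P_b}=I+V/M$ and $\tr V=0$. Hence
\[
E\Big(\sum_is_i\ \Big|\ b\Big)=\frac{\|V\|_F^2}M=\omega+\frac2M\sum_{i<j}\langle V_i,V_j\rangle .
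\]
The terms of the last sum are centered and uncorrelated, each with variance $2\omega$. The right side thus has variance at most $4\omega$, and it is likely to lie in $[3\omega/4,2\omega]$. Fix a list $b$ for which this holds, $\Sigma_{P_b}\preceq2I$ and $P_b\in\cP(2,\kappa_0)$. For independent records $z_1,z_2$ from $P_b$,
\[
E(z_1'Vz_1)^2\le4\kappa_0\|V\|_F^2+\frac{\|V\|_F^4}{M^2}\le C\|V\|_F^2,\qquad E(z_1'Vz_2)^2\le4\|V\|_F^2 .
\]
Since $\tr(V\hat\Sigma V\hat\Sigma)=n^{-2}\sum_{j,k}(z_j'Vz_k)^2$, conditioning on $Z$ gives
\[
\Var\Big(\sum_is_i\ \Big|\ b\Big)=\frac{\Var(z_1'Vz_1)}n+\frac2m\,E\,\tr(V\hat\Sigma V\hat\Sigma)\le\frac{C\|V\|_F^2}m\le\frac{C\omega^2}{C_0}.
\]
By Chebyshev's inequality, the third condition fails with conditional probability at most $0.01$. Adding the exceptional probabilities gives $P(\cE)\ge0.8$, and so $N^*>c_1d\sqrt{m/\log d}$.

The two cases show that $N^*\ge c\min\{n,d\sqrt{m/\log d}\}$. Together with $N^*\ge c\nu$, this is the lower bound in part (b). \qed

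\subsection*{Proof of Proposition~\ref{naive}}
Let $k_j$ be $d$ times the fraction of the $N$ records in category $j$, and put $\Delta=\sum_j(k_j-1)^2$. Then $N\Delta/d$ is Pearson's statistic, which has mean $d-1$ and variance at most $2d$. With probability tending to one, $\Delta\ge d^2/(2N)$, and also $\max_jk_j\le2$ by the Chernoff bound.

Let $T_j$ be $d$ times the mean square of column $j$ of the sketch, and put $T=\sum_j(T_j-1)^2$. Given the records, the $T_j$ are independent and distributed as $k_j\chi^2_m/m$. On the event above, $T$ therefore has conditional mean at least $\Delta+2d/m$ and conditional variance at most $C(\Delta/m+d/m^2)$. Under $\cN_m(\Sigma_P)$, it has mean $2d/m$ and variance at most $Cd/m^2$. By assumption, $\sqrt d/m=o(d^2/N)$. Chebyshev's inequality shows that the event $\{T>2d/m+d^2/(4N)\}$ has probability tending to one under $Q_{m,N}(P)$ and to zero under $\cN_m(\Sigma_P)$. \qed

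\begin{thebibliography}{99}

\bibitem[Axelrod et al.(2020)]{AGSV20}
Axelrod, B., Garg, S., Sharan, V., and Valiant, G. (2020). Sample amplification: Increasing dataset size even when learning is impossible. In \emph{International Conference on Machine Learning}.

\bibitem[Bakry and \'Emery(1985)]{BE85}
Bakry, D. and \'Emery, M. (1985). Diffusions hypercontractives. In \emph{S\'eminaire de Probabilit\'es XIX}, 177--206. Springer.

\bibitem[Blocki et al.(2012)]{BBDS12}
Blocki, J., Blum, A., Datta, A., and Sheffet, O. (2012). The Johnson--Lindenstrauss transform itself preserves differential privacy. In \emph{IEEE Symposium on Foundations of Computer Science}.

\bibitem[Brennan et al.(2018)]{BBH18}
Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. In \emph{Conference on Learning Theory}.

\bibitem[Bun et al.(2014)]{BUV14}
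Bun, M., Ullman, J., and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. In \emph{ACM Symposium on Theory of Computing}.

\bibitem[Chow and Saad(2014)]{CS14}
Chow, E. and Saad, Y. (2014). Preconditioned Krylov subspace methods for sampling multivariate Gaussian distributions. \emph{SIAM Journal on Scientific Computing}, \textbf{36}, A588--A608.

\bibitem[Derezi\'nski(2023)]{Der23}
Derezi\'nski, M. (2023). Algorithmic Gaussianization through sketching: Converting data into sub-gaussian random designs. In \emph{Conference on Learning Theory}. arXiv:2206.10291.

\bibitem[Dwork et al.(2015)]{DSSUV15}
Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. (2015). Robust traceability from trace amounts. In \emph{IEEE Symposium on Foundations of Computer Science}.

\bibitem[Guhaniyogi and Scheffler(2021)]{GS21}
Guhaniyogi, R. and Scheffler, A. (2021). Sketching in Bayesian high dimensional regression with big data using Gaussian scale mixture priors. arXiv:2105.04795.

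\bibitem[Halverson et al.(2026)]{HGBG26}
Halverson, B., Guha, S., Bernard, J., and Guhaniyogi, R. (2026). A Bayesian vertical federated learning framework for multivariate reduced-rank high-dimensional regression. arXiv:2609.22654.

\bibitem[Kapralov et al.(2016)]{KPW16}
Kapralov, M., Potluru, V. K., and Woodruff, D. P. (2016). How to fake multiply by a Gaussian matrix. In \emph{International Conference on Machine Learning}. arXiv:1606.05732.

\bibitem[Le Cam(1964)]{LC64}
Le Cam, L. (1964). Sufficiency and approximate sufficiency. \emph{Annals of Mathematical Statistics}, \textbf{35}, 1419--1455.

\bibitem[Lev et al.(2025)]{Lev25}
Lev, O., Srinivasan, V., Shenfeld, M., Ligett, K., Sekhari, A., and Wilson, A. C. (2025). The Gaussian mixing mechanism: R\'enyi differential privacy via Gaussian sketches. arXiv:2505.24603.

\bibitem[Li and Woodruff(2021)]{LW21}
Li, Y. and Woodruff, D. P. (2021). The product of Gaussian matrices is close to Gaussian. In \emph{APPROX/RANDOM}.

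\bibitem[Ma and Wu(2015)]{MW15}
Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. \emph{Annals of Statistics}, \textbf{43}, 1089--1116.

\bibitem[Otto and Villani(2000)]{OV00}
Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{Journal of Functional Analysis}, \textbf{173}, 361--400.

\bibitem[Pinelis(1994)]{Pin94}
Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, \textbf{22}, 1679--1706.

\bibitem[Tropp(2012)]{Tro12}
Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, \textbf{12}, 389--434.

\bibitem[Vershynin(2018)]{Ver18}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Zhang and De Sa(2019)]{ZD19}
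Zhang, R. and De Sa, C. (2019). Poisson-minibatching for Gibbs sampling with convergence rate guarantees. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Zhou et al.(2007)]{ZLW07}
Zhou, S., Lafferty, J., and Wasserman, L. (2007). Compressed regression. arXiv:0706.0534.

\end{thebibliography}
\end{document}
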